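# Spectral compressive sensing via overparameterized gradient descent: a null space condition suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Convex recovery methods succeed under a condition on the null space of the measurements. Guarantees for factored gradient methods have needed more, such as a random model or a two-sided isometry. We close this gap, up to logarithmic factors, for the Hankel factorization used by vanilla gradient descent (VGD). Suppose that the Hankel matrix is nearly square, the data term is weighted heavily enough, and the factors have $K+O(\log^2(LN))$ columns. Here $K$ is the number of exponentials, $N$ is the signal length, and $L$ bounds the curvature of the data term. Then a null space condition implies that every second-order critical point recovers the signal from noiseless data, and that VGD with a small step does so from almost every initialization. With a constant factor more columns, recovery is stable. Generic low-rank problems need a width quadratic in their condition number, whereas the dependence on $L$ here is logarithmic. The condition holds with high probability for every superset of $K\,\mathrm{polylog}\,N$ random samples drawn more densely near the two ends. Up to a factor $\log^2N$, it is necessary for any uniformly stable decoder. We also show that, for fully observed data, the customary weight of the data term is exactly the critical one.

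**Index Terms**—Spectral compressive sensing, nonconvex optimization, Hankel factorization, null space property, semi-random sampling.

## I. INTRODUCTION

Spectral compressive sensing is the recovery of a signal
$$x_m^*=\sum_{k=1}^K c_k e^{(i2\pi f_k-\gamma_k)m},\qquad m=0,\dots,N-1, \tag{1}$$
from few linear measurements. The amplitudes $c_k$, frequencies $f_k$ and damping factors $\gamma_k\ge0$ are unknown. We call such a signal $K$-sparse. Its Hankel matrix has rank at most $K$.

Convex approaches include atomic norm minimization [2] and Hankel nuclear norm minimization [3]. Cheaper nonconvex approaches include iterative hard thresholding [4] and projected gradient descent [5]. Wu, Yang and Xu [1] proposed to drop the projection and run VGD on a factorization with a quadratic Hankel penalty, a type of objective also studied in [15]. The analyses in [1], [4], [5] are local, and assume uniform random sampling and an incoherent signal. Recent work reaches nearly optimal sample sizes for Gaussian measurements, using a lifted restricted isometry property [6], [7].

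Convex methods keep a basic advantage. Their success depends only on the null space of the measurements, so additional samples cannot hurt. Nonconvex methods usually lack this property. Revealing extra entries can create spurious local minima in matrix completion [8], and extra measurements can defeat iterative sparse recovery [9]. The remedies in those papers compute new weights for the measurements.

We ask whether the Hankel factorization has the same weakness. With a suitable scalar weight and a few extra columns, it does not.

### Our Contributions

First, we prove a landscape theorem for general data terms (Theorem 1). Under a restricted lower curvature bound, the upper curvature bound $L$ costs only $O(\log^2(LN))$ additional columns for a nearly square Hankel matrix.

Second, for a sufficiently heavy least-squares data term and the widths just described, we prove global recovery under a null space condition (Theorems 2 and 3). The result is deterministic and holds for all signals at once. It assumes nothing about separation, incoherence, damping or amplitudes. The condition survives the addition of arbitrary samples (Corollary 1) and is nearly necessary for stable recovery by any method (Corollary 2).

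Third, we show that the restriction on the weight cannot be dropped and that some overparameterization is needed (Theorem 4).

### Notations and Organization

We write $[N]=\{0,\dots,N-1\}$ and $t_+=\max(t,0)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values are listed in decreasing order. Gradients and Hessians refer to the real inner product $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^HB)$. Integrals over the unit circle use normalized measure. The symbols $C,C_0,C_1$ denote absolute constants.

Section II defines the null space condition and Section III states the results. Section IV proves Theorems 1 and 2 from three propositions. The lemmas behind them are in Section V. Section VI proves the lower bounds and Section VII concludes. The remaining proofs are in the appendices.

## II. PRELIMINARIES

Fix $N_1+N_2=N+1$, and put $n=\min(N_1,N_2)\ge2$ and $c_s=N/n$. The Hankel matrix $\mathcal Hx\in\mathbb C^{N_1\times N_2}$ has entries $x_{j+l}$. The adjoint $\mathcal H^H$ sums along skew-diagonals, and skew-diagonal $m$ has $\omega_m=\min(m+1,n,N-m)$ entries. Set
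$$\mathcal D=\operatorname{diag}(\sqrt{\omega_m}),\qquad \mathcal G=\mathcal H\mathcal D^{-1},\qquad \Pi=\mathcal G\mathcal G^H .$$
Then $\mathcal G$ is an isometry and $\Pi$ is the orthogonal projection onto Hankel matrices.

We work with $y^*=\mathcal Dx^*$, so that $\mathcal Gy^*=\mathcal Hx^*$. The data are $b=Ay^*+e$, where $A\ne0$. Sampling on a set $\Omega\subseteq[N]$ corresponds to the coordinate projection $A=\mathcal P_\Omega$.

**Definition 1.** The *null space rank* of $A$ is
$$\rho(A)=\inf\left\{\frac{\|E\|_*^2}{\|\mathcal G^HE\|_2^2}:\ 0\ne\mathcal G^HE\in\ker A\right\}, \tag{2}$$
with $\rho(A)=\infty$ if $A$ is injective.

A large value means that the signals invisible to $A$ have no representation of small nuclear norm. The quantity depends only on $\ker A$, and it cannot decrease when measurements are added.

For a sequence $g$, let $\hat g(\theta)=\sum_m g_me^{im\theta}$. We will use
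$$\|\hat g\|_{L^1}\le\|E\|_*\qquad\text{for } g=\mathcal H^HE. \tag{3}$$
For rank-one $E$ this is the Cauchy–Schwarz inequality, and the general case follows from the singular value decomposition. The bound remains true when $g_m$ is multiplied by $(1-m/j)_+$, since this convolves $\hat g$ with a Fejér kernel.

## III. OUR ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

Let $\ell:\mathbb C^N\to\mathbb R$ be twice continuously differentiable, with $\nabla^2\ell\preceq LI$ for some $L\ge1$. Let $Z=[Z_U;Z_V]$, where $Z_U\in\mathbb C^{N_1\times r}$ and $Z_V\in\mathbb C^{N_2\times r}$. We call $r\le n$ the *width*. Write
$$X=Z_UZ_V^H,\qquad B=Z_U^HZ_U-Z_V^HZ_V,$$
and define
$$F(X)=\ell(\mathcal G^HX)+\tfrac12\|(\mathcal I-\Pi)X\|_F^2, \tag{4}$$
$$f(Z)=F(X)+\tfrac18\|B\|_F^2. \tag{5}$$
The main example is
$$\ell(y)=\frac1{2\lambda}\|Ay-b\|_2^2,\qquad L=\max(1,\|A\|^2/\lambda). \tag{6}$$
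The objective of [1] has $A=\mathcal P_\Omega$, $r=K$, and $\lambda$ equal to the sampling ratio.

With $S=-\nabla F(X)$, the gradient is
$$\nabla f(Z)=\begin{bmatrix}-SZ_V+\frac12Z_UB\\ -S^HZ_U-\frac12Z_VB\end{bmatrix}. \tag{7}$$

**Algorithm 1 (VGD).** Draw $Z^0$ from a density of bounded support. Iterate $Z^{t+1}=Z^t-\eta\nabla f(Z^t)$. Output $\mathcal D^{-1}\mathcal G^H\big(Z_U^t(Z_V^t)^H\big)$.

A *second-order critical point* is a point where $\nabla f=0$ and $\nabla^2f\succeq0$. Every local minimizer is one.

### B. Comparison with earlier landscape results

Consider a general low-rank objective with restricted condition number $\kappa$. A width of order $\kappa^2K$ suffices to exclude bad local minima, and it is necessary in the worst case. This was shown by Zhang [10] for exact recovery with positive semidefinite factorizations. Liu and Barber [11] and Ha, Liu and Barber [12] obtained the corresponding results for comparison with the best rank-$K$ matrix.

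That theory does not cover irregular sampling. Suppose $\Omega$ consists of a small set $\Omega_0$ together with all even indices. The signals $1+(-1)^m$ and $1-(-1)^m$ then force $\kappa$ to be at least of order $N/|\Omega_0|$, for every $\lambda$.

McRae [13] uses extra columns to go beyond restricted isometry in other measurement models. Summing the Hessian inequality over columns, as we do below, is standard in that line of work. The closest structural result is due to Legat, Yuan and Parrilo [14]. They use polynomial syzygies to show that fitting a univariate polynomial by two squares has no spurious local minima. Their objective has no structure penalty.

For (5), an escape direction must be almost invisible to the data term and must also have almost optimal norm. Constructing such directions is the main new step (Lemma 3).

### C. Main results

Throughout, for a sufficiently large $C_0$,
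$$r_0=C_0\,c_s\log^2(LN). \tag{8}$$

**Theorem 1.** *Suppose that for some $\alpha\in(0,1]$,*
$$F(X')\ge F(X)+\langle\nabla F(X),X'-X\rangle+\tfrac\alpha2\|X'-X\|_F^2 \tag{9}$$
*whenever $\operatorname{rank}X\le r$ and $\operatorname{rank}X'\le K$. If*
$$r\ge K/\alpha^2+2r_0,$$
*then every second-order critical point satisfies $f(Z)\le F(X')$ for all $X'$ of rank at most $K$. In particular, $f(Z)\le\ell(\mathcal Dx)$ for every $K$-sparse $x$.*

Condition (9) holds, for example, when $\nabla^2\ell\succeq\alpha I$.

**Theorem 2.** *Let $\ell$ be given by (6), and let $a$ be the smallest nonzero singular value of $A$. Suppose that for some $\rho\le\rho(A)$, possibly infinite,*
$$\rho\ge32r,\qquad 0<\lambda\le\lambda_0:=\frac{a^2}{1+2n/\rho}. \tag{10}$$

*(a) Let $b=Ay^*$ with $\operatorname{rank}\mathcal Gy^*\le K$. If $r\ge K+2r_0$, then every second-order critical point satisfies $X=\mathcal Gy^*$.*

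*(b) Let $b=Ay^*+e$ with $y^*$ and $e$ arbitrary, and put $\tau=\sum_{i>K}\sigma_i(\mathcal Gy^*)$. If $r\ge16\max(K,r_0)$, then every second-order critical point satisfies*
$$\|X-\mathcal Gy^*\|_F\le\frac{8\tau}{\sqrt r}+5\min\left\{\frac{\sqrt r\,\|\mathcal GA^He\|}{\lambda},\ \frac{\|e\|_2}{\sqrt\lambda}\right\}. \tag{11}$$

**Theorem 3.** *Assume (6) and (10), and let $R\ge1$.*

*(a) For each sufficiently small $\eta>0$ and almost every $Z^0$ with $\|Z^0\|_F\le R$, Algorithm 1 converges to a second-order critical point.*

*(b) In the setting of Theorem 2(a), suppose that $\|Z^0\|_F\le R$ and $\|y^*\|_2\le R$. Gradient descent supplemented by negative curvature steps reaches $\|X-\mathcal Gy^*\|_F\le\epsilon$ in a number of steps polynomial in $N$, $L$, $R$ and $1/\epsilon$.*

Next we give sampling sets that satisfy (10). Fix $\rho\ge1$. For each power of two $T$ with $2\le T<4N$, draw $\lceil Cc_s\rho\log^5N\rceil$ indices independently and uniformly from $[T]$, and discard those outside $[N]$. Let $\Omega_0$ consist of the remaining indices $m$ and their reflections $N-1-m$.

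**Corollary 1.** *With probability at least $1-N^{-5}$, every $\Omega\supseteq\Omega_0$ satisfies $\rho(\mathcal P_\Omega)\ge\rho$.*

*In particular, let $c_s$ be bounded, and take $\lambda=1/N$, $r=K+\lceil2r_0\rceil\le n$ and $\rho=32r$. Then*
$$r=K+O(\log^2N),\qquad |\Omega_0|=O\big((K+\log^2N)\log^6N\big),$$
*and Theorem 2(a) holds simultaneously for all $K$-sparse signals and all $\Omega\supseteq\Omega_0$.*

The added samples may be chosen by an adversary who knows both the signal and $\Omega_0$. The algorithm does not need to know which samples were added.

The null space condition is nearly necessary, even for decoders with unlimited computing power.

**Corollary 2.** *Suppose that for some $K\ge0$ and $k>0$, some map $\mathrm{Dec}$ satisfies*
$$\|\mathrm{Dec}(Ay)-y\|_2\le\frac1{\sqrt k}\sum_{i>K}\sigma_i(\mathcal Gy)\qquad\text{for all }y\in\mathbb C^N .$$
*Then $\rho(A)\ge k/(\sqrt{c_s}+4\log n)^2$.*

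Suppose that $c_s$ is bounded and $\|A\|/a$ is polynomial in $N$. If any decoder achieves this bound with $\log^4N\ll k\le N$, then VGD achieves it at order $k/\log^2N$.

**Theorem 4.** *Let $N_1=N_2=n$ and let $\ell$ be given by (6).*

*(a) Let $A=I$, $\lambda>1$ and $r+K\le n/8$. Put $\epsilon=16\lambda rK(1+\log n)/n^2$. If $r<\lambda^2K/(1+\epsilon)^2$, then for some data $f$ has a local minimizer with $f(Z)>\ell(\mathcal Dx)$ for a $K$-sparse $x$.*

*(b) Let $\vartheta>1$, $r+K\le n$ and $r<(\vartheta-1)^2K/4$. There are an invertible $A$ and noiseless $K$-sparse data for which, at $\lambda=\vartheta a^2$, the function $f$ has a local minimizer with $X\ne\mathcal Gy^*$.*

*(c) Let $n\ge3$, $A=I$ and $r=K=1$. For noiseless data from the constant signal and all sufficiently small $\lambda$, the function $f$ has a spurious local minimizer.*

**Remark 1.**

(1) *The critical weight.* For $A=I$, Theorem 1 applies with $\alpha=\min(1,1/\lambda)$. Fix $\lambda$ and let $\log^2N\ll K\le n/\log n$. By Theorem 4(a), the least width at which the conclusion of Theorem 1 holds for all data is
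$$(1+o(1))\max(1,\lambda)^2K.$$
The transition occurs at $\lambda=1$, the weight used in [1]. The general theory gives only $\max(\lambda,1/\lambda)^2K$.

(2) *Random noise.* Let $|\Omega|=M$ and $e=\mathcal P_\Omega\mathcal D\varepsilon$, where $\varepsilon$ is circular Gaussian white noise of variance $\sigma^2$, independent of $\Omega$. Embedding in an $N\times N$ circulant matrix gives $\|\mathcal H\mathcal P_\Omega\varepsilon\|\le\sigma\sqrt{6M\log N}$ with probability at least $1-N^{-5}$. Take a $K$-sparse signal, bounded $c_s$, $\Omega=\Omega_0$, $\rho\le n$ and $\lambda=\lambda_0$. Then (11) gives
$$\frac{\|X-\mathcal Hx^*\|_F^2}{N_1N_2}\le\frac{\sigma^2r}{M}\,\mathrm{polylog}\,N .$$
The noise bound worsens as $\lambda$ decreases below $\lambda_0$.

(3) *Limitations.* Sparse uniform sampling alone is not covered. If $0\notin\Omega$, the rank-one Hankel matrix $e_0e_0^T$ is invisible, so no method can recover all low-rank Hankel matrices. For plain VGD we prove convergence but no rate. The constants have not been optimized.

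## IV. PROOF OF THEOREMS 1 AND 2

We use three propositions, proved in Appendix A. For a direction $D=[D_U;D_V]$, write
$$\dot X=D_UZ_V^H+Z_UD_V^H .$$

**Proposition 1.** *Let $Z$ be a second-order critical point and let $S=-\nabla F(X)$. After multiplying $Z$ on the right by a unitary matrix,*
$$Z_U^HZ_U=Z_V^HZ_V=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\qquad SZ_V=0,\qquad S^HZ_U=0, \tag{12}$$
*where $\sigma_i=\sigma_i(X)$. Moreover, with $\xi=0$,*
$$2\langle S,D_UD_V^H\rangle\le\|\dot X\|_F^2+L\|\mathcal G^H\dot X\|_2^2+\xi\|D\|_F^2\qquad\text{for all }D. \tag{13}$$

For any pair $Z,S$ satisfying (12), put
$$s=\|S\|,\qquad \Gamma=\sum_{i=1}^r(s-\sigma_i)_+ .$$
Testing (13) on a single column gives only $s\le(1+L)\sigma_r$. The next proposition removes the factor $L$, apart from a total deficit worth $r_0$ columns.

**Proposition 2.** *If $Z,S$ satisfy (12) and (13) with some $\xi\ge0$, then*
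$$\Gamma\le r_0s+\xi(4r+r_0). \tag{14}$$

The third proposition is a variant of the hard thresholding inequality of [11].

**Proposition 3.** *Assume (12). If $0<\alpha\le1$ and $\operatorname{rank}X'\le K\le r$, then*
$$\|X'-X\|_F^2-\frac2\alpha\langle S,X'\rangle\ge s^2\left(r-\frac K{\alpha^2}\right)-2s\Gamma. \tag{15}$$

*Proof of Theorem 1.* Propositions 1 and 2 give $\Gamma\le r_0s$, so the right side of (15) is nonnegative. Since $\langle S,X\rangle=0$, condition (9) gives $F(X')\ge F(X)$. Finally, $f(Z)=F(X)$ by (12). ∎

*Proof of Theorem 2.* Define
$$Q(E)=\lambda^{-1}\|A\mathcal G^HE\|_2^2+\|(\mathcal I-\Pi)E\|_F^2 .$$
Split $\mathcal G^HE=y_0+y_1$, where $y_0\in\ker A$ and $y_1\perp\ker A$. Applying Definition 1 to $E-\mathcal Gy_1$ gives
$$\|y_0\|_2^2\le\frac2\rho\left(\|E\|_*^2+n\|y_1\|_2^2\right).$$
Also $\|y_1\|_2\le\|A\mathcal G^HE\|_2/a$. Hence (10) implies
$$Q(E)\ge\|E\|_F^2-\frac{\|E\|_*^2}{16r}\qquad\text{for all }E. \tag{16}$$

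Let $X^*=\mathcal Gy^*$, $\Delta=X-X^*$ and $\delta=\|\Delta\|_F$. Pairing $\nabla F(X)=-S$ with $\Delta$ gives
$$Q(\Delta)=\langle S,X^*\rangle+\lambda^{-1}\langle e,A\mathcal G^H\Delta\rangle. \tag{17}$$

(a) The matrix $\Delta$ has rank at most $2r$, so $Q(\Delta)\ge\frac78\delta^2$. Propositions 2 and 3 with $\alpha=1$ give $\langle S,X^*\rangle\le\frac12\delta^2$. Since $e=0$, (17) forces $\delta=0$.

(b) We may assume $\tau\le\sqrt r\,\delta/8$. Weyl's inequality $\sigma_{r+i}(\Delta)\le\sigma_i(X^*)$ gives
$$\|\Delta\|_*\le\sqrt{r+K}\,\delta+\tau\le\tfrac98\sqrt{2r}\,\delta .$$
Thus $Q(\Delta)\ge0.84\,\delta^2$ by (16).

By (14) and Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(X^*))^2\le\delta^2$,
$$\tfrac78rs\le(r-K-r_0)s\le\sum_{i=K+1}^r\sigma_i\le\sqrt r\,\delta+\tau .$$
Therefore $s\le9\delta/(7\sqrt r)$.

Let $X_\perp^*$ be the compression of $X^*$ to the orthogonal complements of the column and row spaces of $X$. It is also the compression of $-\Delta$, and $\sigma_i(X_\perp^*)\le\sigma_i(X^*)$. Hence
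$$\langle S,X^*\rangle\le s\|X_\perp^*\|_*\le s(\sqrt K\,\delta+\tau)\le\tfrac{27}{56}\delta^2\le0.58\,Q(\Delta).$$
Now (17) gives
$$0.42\,Q(\Delta)\le\min\left\{\lambda^{-1}\|\mathcal GA^He\|\,\|\Delta\|_*,\ \lambda^{-1/2}\|e\|_2\,Q(\Delta)^{1/2}\right\}.$$
Inserting the bounds on $\|\Delta\|_*$ and $Q(\Delta)$ proves (11). ∎

## V. KEY LEMMAS

The data term sees a matrix only through its skew-diagonal sums. For a product of two factors, these sums are the coefficients of a product of vector polynomials. We construct a matrix polynomial that almost annihilates one factor and differs from the identity in few directions.

For $V\in\mathbb C^{n_2\times k}$ with $\|V\|\le1$, put
$$v(\theta)=V^T(e^{-il\theta})_{l\in[n_2]}\in\mathbb C^k .$$
Its derivatives satisfy $\|v^{(j)}(\theta)\|_2\le n_2^{j+1/2}$.

**Lemma 1.** *Let $d,q\ge1$ be integers, and set $\nu=\lceil q(1+\pi e^3n_2/(d+1))\rceil$. There is a Hermitian $k\times k$ trigonometric polynomial $\Psi$ of degree at most $d$ such that, for all $\theta$,*
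$$e^{-2q}I\preceq\Psi\preceq I,\qquad -\log\det\Psi\le2q\nu,\qquad v^H\Psi v\le n_2(d+3)e^{-2q}.$$

*Proof.* Put $\beta=\lfloor d/q\rfloor+1\ge(d+1)/q$ and
$$\chi(\theta)=\Big|\frac1\beta\sum_{j\in[\beta]}e^{ij\theta}\Big|^{2q}.$$
This trigonometric polynomial has degree at most $d$. It satisfies $\chi(\theta)\le e^{-2q}$ when $e\pi/\beta\le|\theta|\le\pi$.

Let $\phi_l=2\pi l/(d+1)$ for $l\in[d+1]$. The sum $\sum_l\chi(\theta-\phi_l)$ is constant in $\theta$, and it is at least $\chi(0)=1$. Dividing the translates by this constant gives nonnegative functions $\chi_l$ with $\sum_l\chi_l=1$.

Let $P_l$ be the orthogonal projection onto the span of $v^{(j)}(\phi_l)$, $j\in[\nu]$. If $\theta$ is within $e\pi/\beta$ of $\phi_l$ on the circle, then $n_2|\theta-\phi_l|\le\nu/e^2$. Taylor's formula gives
$$\|(I-P_l)v(\theta)\|_2\le\sqrt{n_2}\,\frac{(\nu/e^2)^\nu}{\nu!}\le\sqrt{n_2}\,e^{-q}.$$

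Define
$$\Psi(\theta)=\sum_l\chi_l(\theta)\left(I-P_l+e^{-2q}P_l\right).$$
The first claim is immediate. The second follows from the convexity of $-\log\det$, since $\operatorname{rank}P_l\le\nu$.

For the third, the terms $e^{-2q}P_l$ contribute at most $n_2e^{-2q}$. The terms $I-P_l$ contribute at most $n_2e^{-2q}$ over the nearby nodes, and at most $n_2(d+1)e^{-2q}$ over the others. ∎

Multiplication by $\Psi$ spreads a sequence in both directions, which is not allowed at the boundary of the matrix. We will replace it by a one-sided operation, whose cost is controlled by the next lemma.

Let $P_+$ retain the nonnegative Fourier modes, and let $P_-=I-P_+$. The $L^2$ norm of a matrix function is taken with the Frobenius norm. The lemma is a case of the reproducing kernel thesis for Hankel operators, and its proof is Uchiyama's argument as used by Treil [16].

**Lemma 2.** *Let $\Phi$ be a $k\times k$ matrix polynomial with $k-h\le\|\Phi(z)\|_F^2\le k$ for $|z|\le1$, where $h>0$. Then every scalar polynomial $w$ satisfies*
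$$\|P_-(\Phi^Hw)\|_{L^2}\le2\sqrt{eh}\,\|w\|_{L^2}.$$

*Proof.* Let $\mu$ be the measure with density $\frac2\pi\log\frac1{|z|}$ on the unit disc. Green's formula reads
$$\int_{|z|=1}G-G(0)=\int\partial\bar\partial G\,d\mu .$$
Put $\varphi=(\|\Phi\|_F^2-k)/h\in[-1,0]$. For every scalar or matrix polynomial $p$,
$$\partial\bar\partial\left(e^\varphi\|p\|_F^2\right)=e^\varphi\left(h^{-1}\|p\|_F^2\|\Phi'\|_F^2+\|p'+p\,\partial\varphi\|_F^2\right).$$
Applying Green's formula to $e^\varphi\|p\|_F^2$ and to $\|p\|_F^2$ gives
$$\int\|p\|_F^2\|\Phi'\|_F^2\,d\mu\le eh\|p\|_{L^2}^2,\qquad \int\|p'\|_F^2\,d\mu\le\|p\|_{L^2}^2. \tag{18}$$

Write $P_-(\Phi^Hw)=p^H$, where $p$ is a matrix polynomial with $p(0)=0$. Then
$$\|p\|_{L^2}^2=\int_{|z|=1}\langle\Phi,wp\rangle=\int\langle\Phi',w'p+wp'\rangle\,d\mu .$$
By Cauchy–Schwarz and (18), the last integral is at most $2\sqrt{eh}\,\|w\|_{L^2}\|p\|_{L^2}$. ∎

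**Lemma 3 (almost invisible directions).** *Let $\{n_1,n_2\}=\{N_1,N_2\}$, let $1\le k\le N$, and let $q\ge1$ be an integer. Let $V\in\mathbb C^{n_2\times k}$ satisfy $\|V\|\le1$, and let $w\in\mathbb C^{n_1}$ be a unit vector. There are $E_1,\dots,E_k\in\mathbb C^{n_1\times k}$ such that*
$$\sum_{i=1}^k\|E_i\|_F^2\le C_1c_sq^2,\qquad \sum_{i=1}^k\left\|\mathcal H^H\big((we_i^T+E_i)V^H\big)\right\|_2^2\le8N^3e^{-2q}.$$

The essential point is that the first bound does not depend on $k$.

*Proof.* Identify a matrix with $n_1$ rows and $k$ columns with the vector polynomial $p(z)$ whose coefficients are its transposed rows. After multiplying the matrix by $V^H$, its skew-diagonal sums have generating function $v(\theta)^Hp(e^{i\theta})$.

Suppose first that $w$ is supported on its first $\lceil n_1/2\rceil$ coordinates, and regard it as a polynomial. Apply Lemma 1 with $d=\lfloor n_1/2\rfloor$, and put $h=2q\nu\le Cc_sq^2$.

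We use the matrix Fejér–Riesz theorem [17]. It states that a positive definite trigonometric polynomial of degree at most $d$ factors as $\Phi\Phi^H$ on the circle, where $\Phi$ is a matrix polynomial of degree at most $d$ that is invertible on the closed disc. Factor $\Psi$ in this way.

The maximum principle, applied to $\Phi$ and to $1/\det\Phi$, gives
$$\|\Phi(z)\|\le1,\qquad |\det\Phi(z)|^2\ge e^{-h}\qquad(|z|\le1).$$
Apply $1-t\le-\log t$ to the squared singular values of $\Phi(z)$. This yields $0\le k-\|\Phi(z)\|_F^2\le h$, so Lemma 2 applies.

Define
$$Y=\Phi\,P_+(\Phi^Hw).$$
The polynomial $P_+(\Phi^Hw)$ has degree at most $\deg w$. Hence $\deg Y\le n_1-1$, and column $i$ of $Y$ defines a matrix, which we write as $we_i^T+E_i$.

On the circle,
$$wI-Y=w(I-\Psi)+\Phi P_-(\Phi^Hw),\qquad \|I-\Psi\|_F^2\le\operatorname{tr}(I-\Psi)\le h .$$
Lemma 2 therefore gives
$$\sum_i\|E_i\|_F^2=\|wI-Y\|_{L^2}^2\le(1+2\sqrt e)^2h\,\|w\|_2^2 .$$
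Since $\|v^H\Phi\|_2^2=v^H\Psi v$, Lemma 1 gives
$$\|v^HY\|_{L^2}^2\le n_2(d+3)e^{-2q}\,k\|w\|_2^2\le4N^3e^{-2q}\|w\|_2^2 .$$

If $w$ is supported on its last $\lfloor n_1/2\rfloor$ coordinates, reverse the order of the rows of $w$ and $V$. This only reverses the skew-diagonal sums, so the same bounds hold. A general $w$ is the sum of two such pieces. Adding the two constructions costs a factor of at most two in each bound. ∎

## VI. PROOF OF THEOREM 4

The vectors $a_j=n^{-1/2}(e^{2\pi ijl/n})_{l\in[n]}$ are orthonormal, and each $a_ja_j^T$ is the Hankel matrix of a sinusoid. For disjoint sets $J_0,J_1\subset[n]$ of sizes $r$ and $K$, put
$$H_0=\sum_{j\in J_0}a_ja_j^T,\qquad H_1=\sum_{j\in J_1}a_ja_j^T .$$
Express a matrix $\Delta$ in the basis $a_ja_l^T$, and let $\Delta_{00},\Delta_{01},\Delta_{10},\Delta_{11}$ be its blocks on these index sets. Let $\Delta_\times$ be the part formed by $\Delta_{01}$ and $\Delta_{10}$.

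Suppose that $X_0=\sigma H_0$ and $-\nabla F(X_0)=sH_1$, where $\sigma,s>0$. Suppose also that for some $\gamma<\sigma/s$,
$$\|\Delta_\times\|_F^2\le\gamma Q(\Delta)\qquad\text{for all }\Delta. \tag{19}$$
We claim that a balanced factorization of $X_0$ is a local minimizer of $f$.

Indeed, if $\Delta$ is small and $\operatorname{rank}(X_0+\Delta)\le r$, then $\Delta_{11}=\Delta_{10}(\sigma I+\Delta_{00})^{-1}\Delta_{01}$. Consequently,
$$F(X_0+\Delta)-F(X_0)\ge\frac12Q(\Delta)-\frac{s\|\Delta_\times\|_F^2}{2(\sigma-\|\Delta\|)}\ge0 .$$

(a) Take $J_0=[r]$ and $J_1=\lfloor n/2\rfloor+[K]$. Choose $t$ with $\sqrt{r/K}<t<\lambda/(1+\epsilon)$, and let $\mathcal Gb=H_0+tH_1$. At $X_0=H_0$ we have $\sigma=1$ and $s=t/\lambda$.

For $j\in J_0$ and $l\in J_1$, each skew-diagonal sum of $a_ja_l^T$ is a geometric sum of modulus at most $2/n$. Hence
$$\|\Pi(a_ja_l^T)\|_F^2\le8(1+\log n)/n^2 .$$
Summing over the $2rK$ cross terms gives
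$$\|\Delta_\times\|_F\le\|(\mathcal I-\Pi)\Delta\|_F+\sqrt{\epsilon/\lambda}\,\|\Pi\Delta\|_F .$$
By Cauchy–Schwarz, (19) holds with $\gamma=1+\epsilon$. Finally,
$$F(H_0)=\frac{Kt^2}{2\lambda}>\frac r{2\lambda}=F(tH_1).$$

(b) This is a Hankel version of the construction in [10]. Put $G_0=H_0/\sqrt r$ and $G_1=H_1/\sqrt K$, and set
$$\mathcal Gy^*=G_1,\qquad \mathcal Gg=\frac{G_0-G_1}{\sqrt2},\qquad A^HA=I-(1-\vartheta^{-1})gg^H .$$
Then $a^2=1/\vartheta$ and $\lambda=1$.

For $t=(\vartheta-1)/(\vartheta+1)$, direct substitution gives $-\nabla F(tG_0)=(1-t)G_1$. Thus
$$\frac s\sigma=\frac{2\sqrt{r/K}}{\vartheta-1}<1 .$$
Since $\Delta_\times$ is orthogonal to $\mathcal Gg$, condition (19) holds with $\gamma=1$.

(c) The rank-one matrices with $\mathcal G^HX=y^*$ correspond to factorizations of $(1+z+\dots+z^{n-1})^2$ into two polynomials of degree $n-1$. There are finitely many such matrices. Exchanging two distinct roots between the factors gives one of them, $X_1$, that differs from $\mathcal Gy^*$.

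Choose a closed ball around $X_1$ that contains no other such matrix. On the matrices of rank at most one in its boundary, $\|\mathcal G^HX-y^*\|_2$ has a positive lower bound. The value $F(X_1)$ does not depend on $\lambda$. For small $\lambda$, the minimum of $F$ over the matrices of rank at most one in the ball is therefore attained in the interior. This minimum is positive, and a balanced factorization of a minimizer is a spurious local minimizer of $f$. ∎

## VII. CONCLUSION

For nearly square Hankel factorizations, large curvature in the data term costs only polylogarithmically many extra columns. The data term can therefore be weighted so heavily that a null space condition alone gives global recovery. This covers adversarially enlarged sampling sets, with no reweighting of individual samples.

Two questions remain open. We do not know whether the number of extra columns must grow with $L$. The proof of Lemma 3 also relies on spectral factorization in one variable, so multidimensional signals need a different argument.

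## APPENDIX A: PROOFS OF PROPOSITIONS 1–3

*Proof of Proposition 1.* Pair (7) with $[Z_UB;-Z_VB]$. The terms containing $S$ cancel, leaving $\frac12\|ZB\|_F^2$. Hence, at every $Z$,
$$\|B\|^2\le\|Z\|\,\|ZB\|_F\le2\|Z\|\,\|\nabla f(Z)\|_F. \tag{20}$$
At a critical point we therefore have $B=0$. Diagonalizing the common Gram matrix and using (7) gives (12).

At any point with $B=0$,
$$\nabla^2f[D,D]\le\|\dot X\|_F^2+L\|\mathcal G^H\dot X\|_2^2-2\langle S,D_UD_V^H\rangle+\tfrac14\|\dot B\|_F^2, \tag{21}$$
where
$$\dot B=Z_U^HD_U+D_U^HZ_U-Z_V^HD_V-D_V^HZ_V .$$

Suppose that $\sigma_r=0$. If $S\ne0$, let $u,v$ be leading singular vectors of $S$. The direction $D=[ue_r^T;ve_r^T]$ has $\dot X=0$ and $\dot B=0$, so it has negative curvature. Thus $S=0$, and (13) is trivial.

Suppose instead that $\Sigma=\operatorname{diag}(\sigma_i)$ is invertible. For a Hermitian matrix $T$, add $[Z_UT;-Z_VT]$ to $D$. This changes neither $\dot X$ nor $\langle S,D_UD_V^H\rangle$, and it adds $2(\Sigma T+T\Sigma)$ to $\dot B$. Choose $T$ to make $\dot B=0$. Then (21) gives (13). ∎

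*Proof of Proposition 2.* Let $k$ be the number of indices with $\sigma_i<s$. We may assume $k\ge1$. Let $U$ and $V$ consist of the corresponding columns of $Z_U$ and $Z_V$, and consider only directions supported on these columns. Then $\|U\|,\|V\|\le\sqrt s$.

The quadratic form
$$\mathcal Q(D)=\|D_UV^H+UD_V^H\|_F^2-2\langle S,D_UD_V^H\rangle$$
satisfies $\mathcal Q(D)\le3s\|D\|_F^2$.

Let $u,v$ be unit vectors with $Sv=su$ and $S^Hu=sv$. By (12), $U^Hu=0$ and $V^Hv=0$. It follows that
$$D_i^0=[ue_i^T;ve_i^T]$$
is an eigenvector of $\mathcal Q$ with eigenvalue $-g_i$, where $g_i=s-\sigma_i\in(0,s]$. For every $E$,
$$\mathcal Q(D_i^0+E)=-g_i\left(2+2\langle D_i^0,E\rangle\right)+\mathcal Q(E)\le-g_i+5s\|E\|_F^2 .$$

Take $q=\lceil\frac12\log(32LN^3)\rceil$. Apply Lemma 3 to $(u,V/\sqrt s)$ and to $(v,U/\sqrt s)$. Stack the resulting corrections into $E_i$, and put $D_i=D_i^0+E_i$. Since $\omega_m\ge1$,
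$$\sum_i\|E_i\|_F^2\le2C_1c_sq^2,\qquad L\sum_i\|\mathcal G^H\dot X_i\|_2^2\le32LN^3e^{-2q}s\le s .$$
Sum (13) over the directions $D_i$. This gives
$$\Gamma=\sum_ig_i\le(10C_1c_sq^2+1)s+\xi\,(4k+4C_1c_sq^2),$$
which proves (14) when $C_0$ is large enough. ∎

*Proof of Proposition 3.* By the Eckart–Young theorem, the left side of (15) is at least
$$\|X\|_F^2-\sum_{i\le K}\sigma_i(X+S/\alpha)^2 .$$
By (12), the matrices $X$ and $S$ have orthogonal column spaces and orthogonal row spaces. Thus $\sigma_i(X+S/\alpha)\le\max(\sigma_i,s/\alpha)$.

Put $t_i=\min(\sigma_i,s)$. Since $\alpha\le1$, the displayed expression is at least $\sum_{i\le r}t_i^2-Ks^2/\alpha^2$. The claim follows from $t_i^2\ge s^2-2s(s-t_i)$. ∎

## APPENDIX B: PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* We use the following consequence of the restricted isometry theorem for random Fourier samples [18, Chapters 6 and 12]. Let $2\le T<4N$ and $t\ge1$. Draw at least $Ct\log^4N$ indices independently and uniformly from $[T]$. With probability at least $1-N^{-10}$, every sequence $h_m=\sum_{j\in[T]}c_je^{2\pi ijm/T}$ that vanishes at these indices satisfies
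$$\|c\|_2^2\le C\|c\|_1^2/t .$$
When $t\ge T/2$, this holds because every index is drawn. By a union bound, the conclusion holds for all of our windows with probability at least $1-N^{-5}$.

Suppose that $g=\mathcal H^HE$ vanishes on $\Omega_0$, and extend $g$ by zero. For a window $T$, put $h_m=(1-m/T)_+g_m$. Comparing a Riemann sum with its integral, and then using Bernstein's inequality and (3), we obtain
$$\|c\|_1=\frac1T\sum_{j\in[T]}\left|\hat h\Big(\frac{2\pi j}T\Big)\right|\le\|\hat h\|_{L^1}+\frac{2\pi}T\|\hat h'\|_{L^1}\le(1+2\pi)\|E\|_* .$$
Parseval's identity now gives
$$\sum_{T/4<m+1\le T/2}\frac{|g_m|^2}{m+1}\le16\|c\|_2^2\le\frac Ct\|E\|_*^2 .$$

Sum over $T$, and apply the same argument to $E$ with its rows and columns reversed. Since
$$\frac1{\omega_m}\le c_s\left(\frac1{m+1}+\frac1{N-m}\right),$$
we get $\|\mathcal G^HE\|_2^2\le Cc_st^{-1}\log N\,\|E\|_*^2$. Taking $t$ to be a large multiple of $c_s\rho\log N$ proves the claim for $\Omega_0$. Enlarging the set only shrinks the kernel.

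For the last assertion, $\lambda=1/N$ gives $L=N$. It satisfies (10) because $a=1$ and $\rho\ge32$. ∎

*Proof of Corollary 2.* We first use the standard null space argument of [19]. The hypothesis gives $\mathrm{Dec}(0)=0$. Hence $\|y\|_2\le\|\mathcal Gy\|_*/\sqrt k$ for every $y\in\ker A$. It remains to prove
$$\|\Pi E\|_*\le(\sqrt{c_s}+4\log n)\|E\|_* .$$
Bounds of this kind are classical [20], and we give a short proof.

The sequence $d_m=\big(\frac1{m+1}-\frac1n\big)_+$ is convex and vanishes for $m\ge n-1$. It can therefore be written as
$$d_m=\sum_{j=1}^{n-1}\mu_j(1-m/j)_+,\qquad \mu_j\ge0 .$$
Summing over $m$ gives $\sum_jj\mu_j\le2\log n$. Moreover,
$$1/\omega_m=1/n+d_m+d_{N-1-m}.$$

Let $g=\mathcal H^HE$, so that $\Pi E$ is the Hankel matrix of $(g_m/\omega_m)$. Fourier inversion expresses $\mathcal Hh$ as an average of rank-one matrices, for any $h$. This gives
$$\|\mathcal Hh\|_*\le\sqrt{N_1N_2}\,\|\hat h\|_{L^1}.$$
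If $h$ is supported on $[j]$, the factor $\sqrt{N_1N_2}$ can be replaced by $j$.

By (3), the term $1/n$ contributes at most $\sqrt{c_s}\,\|E\|_*$. The term $d_m$ contributes at most $2\log n\,\|E\|_*$, and the reflected term satisfies the same bound. ∎

## APPENDIX C: PROOF OF THEOREM 3

(a) By (16), $Q(X)\ge\frac{15}{16}\|X\|_F^2$ whenever $\operatorname{rank}X\le r$. Also,
$$\|Z^HZ\|_F^2=4\|X\|_F^2+\|B\|_F^2 .$$
Thus the polynomial $f$ has compact sublevel sets. Choose one that contains all the allowed initial points. For small $\eta$, each step decreases $f$ by at least $\frac\eta2\|\nabla f\|_F^2$, so the iterates stay in this set.

A bounded gradient descent sequence with this decrease property converges to a critical point when $f$ is real analytic [21]. If the gradient is globally Lipschitz and $\eta$ is below the reciprocal of its Lipschitz constant, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set [22]. We apply this result after smoothly cutting off $f$ outside a large ball, which does not change our iterates.

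(b) Here $\lesssim$ means inequality up to a factor $C(NLR)^C$. On the initial sublevel set, $\|Z\|_F\lesssim1$. On any ball of radius $\lesssim1$, all derivatives of $f$ are $\lesssim1$.

Fix $0<\zeta<1$. If $\|\nabla f\|_F>\zeta^{20}$, take a gradient step. Otherwise, if the Hessian has an eigenvalue below $-\zeta^{20}$, step along its eigenvector, with the sign that does not increase $f$ to first order. By Taylor's formula, a suitable step length lowers $f$ by $\gtrsim\zeta^{60}$ in either case. After $\lesssim\zeta^{-60}$ steps, neither case occurs. It suffices to show that $\Delta=X-X^*$ then satisfies $\|\Delta\|_F^2\lesssim\zeta$.

By (20), $\|B\|\lesssim\zeta^{10}$. In the polar decomposition of $Z_V$, replace $(Z_V^HZ_V)^{1/2}$ by $(Z_U^HZ_U)^{1/2}$. This moves $Z$ by at most $\sqrt r\,\|B\|^{1/2}\lesssim\zeta^5$. We may therefore assume that
$$B=0,\qquad \|SZ_V\|_F+\|S^HZ_U\|_F\lesssim\zeta^5,\qquad -\lambda_{\min}(\nabla^2f)\lesssim\zeta^5 .$$
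We may also assume that the common Gram matrix is diagonal. By (16),
$$\tfrac78\|\Delta\|_F^2\le Q(\Delta)=-\langle S,\Delta\rangle. \tag{22}$$

*Case 1: $\sigma_r\le\zeta$.* We claim that $\|S\|\lesssim\zeta$, and may assume $\|S\|>\zeta$. Leading singular vectors $u,v$ of $S$ then satisfy $\|Z_U^Hu\|_2+\|Z_V^Hv\|_2\lesssim\zeta^4$. The direction $[ue_r^T;ve_r^T]$ has $\|\dot X\|_F^2\le4\zeta$ and $\|\dot B\|_F\lesssim\zeta^4$. Inequality (21) proves the claim, and (22) gives $\|\Delta\|_F^2\lesssim\zeta$.

*Case 2: $\sigma_r>\zeta$.* Let $S'$ be the compression of $S$ to the orthogonal complements of the column and row spaces of $X$. Then $\|S-S'\|_F\lesssim\zeta^4$, and the pair $Z,S'$ satisfies (12).

In the proof of Proposition 1, the correction that cancels $\dot B$ has norm $\lesssim\|D\|_F/\zeta$. Hence (21) gives (13) for $S'$ with $\xi\lesssim\zeta^2$. Propositions 2 and 3, with $\alpha=1$, yield
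$$\langle S',X^*\rangle-\tfrac12\|\Delta\|_F^2\lesssim\zeta^2 .$$
Since $-\langle S',\Delta\rangle=\langle S',X^*\rangle$, inequality (22) gives $\|\Delta\|_F^2\lesssim\zeta^2$. ∎
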